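# Non-Linear Scale Parameterizations Are Provably Faster under Data Subsampling: Tight Complexity Bounds and a Diffusion Limit for Black Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential and softplus scale parameterizations reduce the gradient variance of black box variational inference when the scales are small. They also reduce the gradient itself, so it is unclear whether anything is gained. We show that under data subsampling the gain grows with the number of data points $N$. Consider mean-field inference in Bayesian linear regression with bounded features, residuals, mode and leverage, and with no assumption on the condition number. With either non-linear parameterization and one constant step size, averaged SGD reaches a fixed accuracy in $\Theta(N)$ single-datum gradient evaluations. The linear parameterization needs $\Theta(N^2)$ with a constant step size and $\Theta(N\log N)$ with the best schedule of step sizes and batch sizes. For a class of convex models that includes logistic regression, we also find the large-data limit of the non-linear iterates. The rescaled variational precisions converge to independent Cox–Ingersoll–Ross diffusions, so the learned variances are asymptotically inverse-gamma with explicit parameters.

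## 1 INTRODUCTION

Black box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) fits an approximate posterior by running stochastic gradient descent (SGD) on the negative evidence lower bound (ELBO). The scales of the approximation must stay positive. Implementations often write each scale as the exponential or softplus of a free parameter. Convergence theory mostly uses the linear parameterization, with a projection or a proximal step.

Existing results point in different directions. Kim et al. (2023) showed that non-linear parameterizations destroy strong convexity, and argued that they are especially poor on large datasets, where the optimal scales are small. Hotti et al. (2024) argued that large datasets are where they help. They proved that if the scales are at most $K$, then the scale part of the gradient variance bound carries a factor of at most $K^2$. However, the squared gradient carries the same factor, so this does not by itself give a faster algorithm.

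We ask: **does this variance reduction ever lower the order of the computational cost, compared with the best tuning of the linear parameterization?**

It does, once each gradient is computed from a subsample of the data. Subsampling noise does not vanish as the scale shrinks. With a linear scale it must be suppressed by a small step size, and coordinates of different curvature need different step sizes. With an exponential or softplus scale, the noise shrinks at exactly the rate that lets one step size serve all coordinates.

Our contributions are the following.

- For Gaussian posteriors, we prove that both non-linear parameterizations reach an ELBO gap of $\delta$ in $O(\delta^{-1}\log\delta^{-1})$ passes over the data, uniformly in $N$ and in the condition number (Theorem 4.1).
- We prove lower bounds for the linear parameterization that allow iterate averaging, separate step sizes for location and scale, and dynamic batching (Theorem 4.2). We match them with upper bounds (Proposition 4.3), which gives Table 1.
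- For smooth convex models, we determine the limiting law of the whole trajectory of the non-linear scales (Theorem 4.4).

| Parameterization | Constant step and batch size | Best schedule |
|---|---|---|
| Exponential or softplus | $\Theta(N)$ | $\Theta(N)$ |
| Linear | $\Theta(N^2)$ | $\Theta(N\log N)$ |

*Table 1: Worst-case number of single-datum gradients needed for $\mathbb E\,\mathrm{err}\le\delta$ under Assumption 3.1. Here $\delta\in(0,1)$, $d\ge3$ and $\rho\ge3$ are fixed, $N$ is even, and step sizes are at most the inverse smoothness constant.*

## 2 RELATED WORK

Domke (2020) introduced the projected and proximal methods for the linear parameterization, and Domke et al. (2023) and Kim et al. (2023) proved that they converge. Later work improved the dimension dependence (Kim et al., 2025), added block step sizes and dynamic batching (Labarrière et al., 2026), and obtained last-iterate rates without strong convexity (Vaidyan et al., 2026). The $O(1/T)$ rates in this line of work depend polynomially on the condition number, which can be of order $N$ in our setting. For non-linear parameterizations, Kim et al. (2023) proved convergence to stationarity, and Hotti et al. (2024) proved the structural bounds that prompt our question. We know of no earlier complexity separation in favor of non-linear scales under subsampling.

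Wang et al. (2024) observed that subsampling noise often dominates the gradient variance of BBVI, and reduced it with control variates. Methods that use conjugacy (Wu and Gardner, 2024) or Hessians (Kim et al., 2026) have more information than the algorithms compared here.

Constant step size SGD has Ornstein–Uhlenbeck approximations and limits (Mandt et al., 2017; Negrea et al., 2022), and Dhaka et al. (2020) applied this picture to BBVI. The limit we find is non-Gaussian.

We borrow several ideas. That averaging removes the condition number from least squares is due to Bach and Moulines (2013). The step decay analysis follows Ge et al. (2019). The coupling argument for the invariant law of SGD follows Dieuleveut et al. (2020). Bessel-type limits for chains with vanishing drift go back to Lamperti (1962).

## 3 BACKGROUND

**Notation** Products and scalar functions of vectors act elementwise. We write $\|\theta\|_A^2=\theta^TA\theta$. The symbol $\mathbb E_t$ denotes expectation given all draws made before iteration $t$.

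**Variational inference** The prior on $z\in\mathbb R^d$ is $\mathcal N(0,I)$, and $\ell(z;x_n)$ is the negative log-likelihood of the $n$th data point, up to a constant. Let $\ell_n(z)=\ell(z;x_n)+\|z\|^2/(2N)$. For the mean-field Gaussian with location $\mu$ and scales $\sigma$, the negative ELBO is, up to a constant,

$$F(\mu,\sigma)=\sum_{n=1}^N\mathbb E\,\ell_n(\mu+\sigma\epsilon)-\sum_{i=1}^d\log\sigma_i,\qquad\epsilon\sim\mathcal N(0,I).$$

**BBVI with subsampling** All methods start at the prior, with $\mu_0=0$ and $\sigma_0=1$. Iteration $t$ independently draws a uniform index $n_t$ and $\epsilon_t\sim\mathcal N(0,I)$, and computes $G_t=\nabla\ell_{n_t}(\mu_t+\sigma_t\epsilon_t)$. The smoothness constant $M$ of $\sum_n\ell_n$ grows linearly in $N$, so we write the step size as $\gamma_t=\eta_t/N$. The location update is

$$\mu_{t+1}=\mu_t-\eta_tG_t.\tag{1}$$

With batch size $B_t$, the quantities $G_t$ and $\epsilon_tG_t$ are averaged over $B_t$ independent pairs $(n,\epsilon)$. The *cost* of a run is $\sum_tB_t$. Unless stated otherwise, $B_t=1$.

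**Non-linear parameterizations** Let $\sigma=\psi(\omega)$, where $\psi(\omega)=e^\omega$ or $\psi(\omega)=\log(1+e^\omega)$, and let $b=\psi'/\psi$. The SGD update is

$$\omega_{t+1}=\min\big\{\omega_t+b(\omega_t)(\gamma_t-\eta_t\sigma_t\epsilon_tG_t),\ \psi^{-1}(1)\big\}.\tag{2}$$

The minimum caps the scale at that of the prior. It enforces the assumption $\sigma_i\le K$ of Hotti et al. (2024) with $K=1$. For convex $\ell$ it does not exclude the optimum. No lower bound on the scale is imposed.

For the exponential, $b=1$. For softplus, $b=\int_0^1e^{-\sigma y}dy$ and $\psi'=1-e^{-\sigma}$. In both cases

$$0<b\le1,\quad|1-b|\le\sigma,\quad|b'|\le\min(1,\sigma),\quad|b''|\le2,\quad\text{and }b\ge\tfrac12\text{ if }\sigma\le1.\tag{3}$$

**Linear parameterization** Let $\tilde\sigma=\sigma_t-\eta_t\epsilon_tG_t$. The proximal and projected updates are, respectively,

$$\sigma_{t+1}=\tfrac12\Big(\tilde\sigma+\sqrt{\tilde\sigma^2+4\gamma_t}\Big),\qquad\sigma_{t+1}=\max\{\tilde\sigma+\gamma_t/\sigma_t,\ \sigma_{\min}\},\tag{4}$$

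where $\sigma_{\min}>0$ is arbitrary. For a fair comparison, either may be followed by the cap at $1$.

### 3.1 Model Classes

**Assumption 3.1 (Gaussian posterior).** *We have $\nabla\ell_n(z)=H_n(z-z^*)+\xi_n$, where $z^*$ is the posterior mode. With $A=\frac1N\sum_nH_n$ and some $\rho\ge1$, for all $n$,*

$$A\succeq I/N,\qquad H_n\preceq\rho I,\qquad H_n\preceq\rho A,\qquad\xi_n\xi_n^T\preceq\rho H_n,\qquad\|z^*\|^2\le\rho.$$

In linear regression with unit noise variance, $H_n=x_nx_n^T+I/N$ and $\xi_n=r_nx_n+z^*/N$, where $r_n$ is the residual at the mode. By Cauchy–Schwarz, the assumption holds when the features, the residuals and $z^*$ are bounded and the leverage scores $x_n^T(NA)^{-1}x_n$ are $O(1/N)$. The first inequality comes from the prior alone.

Under Assumption 3.1 the optimal scales are $\sigma_i^*=(NA_{ii})^{-1/2}$. With $s_i=\sigma_i/\sigma_i^*$,

$$2(F(\mu,\sigma)-\min F)=N\|\mu-z^*\|_A^2+\sum_i(s_i^2-1-2\log s_i).\tag{5}$$

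This is at least the standardized squared error

$$\mathrm{err}(\mu,\sigma)=N\|\mu-z^*\|_A^2+\sum_i(s_i-1)^2.$$

**Assumption 3.2 (Convex model).** *The data lie in a compact metric space, and their empirical distributions $P_N$ converge weakly to $P$. The loss $\ell(z;x)\ge0$ and its first two $z$-derivatives are jointly continuous, with $0\preceq\nabla^2\ell\preceq\rho I$. The function $f=\int\ell(\cdot\,;x)\,dP(x)$ has a positive definite Hessian everywhere and attains its minimum.*

This covers linear and logistic regression with bounded data, provided that the features span $\mathbb R^d$ under $P$ and the population minimizer exists.

## 4 THEORETICAL RESULTS

### 4.1 Non-Linear Scales Need a Bounded Number of Passes

**Theorem 4.1.** *Let Assumption 3.1 hold. There are $\eta_0,C>0$, depending only on $d$ and $\rho$, with the following property. Run (1) and (2) with a constant $\eta\le\eta_0$. Let $T\ge8N/\eta$, and let $(\bar\mu,\bar\sigma)$ be the average of $(\mu_t,\sigma_t)$ over $T\le t<2T$. Then*

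$$\mathbb E\,F(\bar\mu,\bar\sigma)-\min F\le C\Big(\eta+e^{-\eta T/(4N)}\Big).$$

*Proof.* See Appendix B.1. □

Taking $\eta$ proportional to $\delta$ gives a gap of $\delta$ at cost $O(N\delta^{-1}\log\delta^{-1})$. The objective is not divided by $N$, so the initial gap can be of order $N$. Even so, the cost has no factor $\log N$.

The variance reduction enters at one point of the proof. Our Lyapunov function has curvature of order $s^{-2}$, which is unbounded as the scale shrinks. The squared noise in (2) carries a factor $\sigma^2$ that cancels it, and the curvature $A_{ii}$ drops out at the same time.

### 4.2 Complexity of the Linear Parameterization

By a *linear method* we mean (1) combined with either update in (4), with or without the cap. Its batch sizes and step sizes $\gamma_t\in[0,1/M]$ are arbitrary deterministic sequences. The location and the scale may use different step sizes. Each coordinate of its output is any deterministic convex combination of the iterates.

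**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every large even $N$, there is a finite family of problems satisfying Assumption 3.1 with $d=\rho=3$, all with the same smoothness and strong convexity constants, for which the following hold.*

*(1) A linear method with constant scale step size and constant batch size that has $\mathbb E\,\mathrm{err}<1$ on any one of the problems has cost at least $cN^2$.*

*(2) A linear method that has $\mathbb E\,\mathrm{err}<1$ on all of the problems has cost at least $cN\log N$.*

*(3) If (4) is replaced by (2), then $\mathbb E\,\mathrm{err}<1$ on any one of the problems still requires cost at least $N$.*

*Proof.* See Appendix B.2. □

The hard problems estimate the mean of a Gaussian with known diagonal covariance. By (5), the bounds also apply to the ELBO gap. They extend to $d>3$ by appending noiseless coordinates.

Informally, a linear step on a coordinate of curvature $a$ contracts $s$ at rate $\alpha=\eta a$ and adds noise of variance $N\alpha^2$. That coordinate therefore needs about $N$ steps with $\eta\approx1/(Na)$. There are about $\log N$ dyadic values of $a$, and each needs its own steps.

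**Proposition 4.3.** *Under Assumption 3.1, for $\delta\le1/2$, the last iterate of the capped proximal method attains $\mathbb E\,\mathrm{err}\le\delta$*

*(1) at cost $O(N^2\delta^{-1}\log\delta^{-1})$ with a constant step size, and*

*(2) at cost $O(N\delta^{-1}\log(N/\delta))$ with a step decay schedule.*

*The constants depend only on $d$ and $\rho$.*

*Proof.* See Appendix B.3. □

### 4.3 The Large-Data Limit of the Non-Linear Scales

We now drop the Gaussian assumption and describe the scales after $u$ passes. For small $\eta$, the population SGD chain $\mu\mapsto\mu-\eta\nabla\ell(\mu;x)$, $x\sim P$, has a unique invariant law $\Pi_\eta$ with finite second moment (Lemma B.5). Define

$$a_i=\int\partial_{ii}f\,d\Pi_\eta,\qquad v_i=\iint(\partial_i\ell(\mu;x))^2\,dP(x)\,d\Pi_\eta(\mu).$$

These are the average curvature and the gradient noise in coordinate $i$.

**Theorem 4.4.** *Let Assumption 3.2 hold. There is $\eta_0>0$, depending only on $\ell$ and $P$, with the following property. Run (1) and (2) with a fixed $\eta\le\eta_0$. As $N\to\infty$, the processes*

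$$X^N_i(u)=\big(N\sigma^2_{\lfloor Nu\rfloor,i}\big)^{-1},\qquad u\ge0,\quad i=1,\dots,d,$$

*converge jointly in distribution, in the Skorokhod topology, to the solutions of*

$$dX_i=2\eta(a_i+\eta v_i-X_i)\,du+2\eta\sqrt{v_iX_i}\,d\mathcal W_i,\qquad X_i(0)=0,\tag{6}$$

*where $\mathcal W_1,\dots,\mathcal W_d$ are independent Brownian motions. In particular, if $u>0$ and $v_i>0$, then $X_i(u)$ is gamma distributed with*

$$\text{shape }1+\frac{a_i}{\eta v_i}\qquad\text{and scale }\eta v_i(1-e^{-2\eta u}).$$

*Proof.* See Appendix B.4. □

The limit is the same for the exponential and softplus, which is consistent with the nearly identical traces reported by Hotti et al. (2024). The coordinates become independent however correlated the posterior is. The scales reach the order $N^{-1/2}$ after any positive fraction of a pass.

The limit of $N\sigma_i^2$ is inverse-gamma with mean $1/\big(a_i(1-e^{-2\eta u})\big)$, which does not involve $v_i$. In linear regression, $1/a_i$ is the limit of $N(\sigma_i^*)^2$. Thus, as $u\to\infty$, the limiting variance is unbiased, while the limiting precision is too large by $\eta v_i$ on average. Finally, if $z$ is drawn from the current approximation, then $\sqrt N(z_i-\mu_i)$ converges to a scaled Student-$t$ variable with $2+2a_i/(\eta v_i)$ degrees of freedom.

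## 5 LIMITATIONS

Our results concern the mean-field Gaussian family in fixed dimension, with sampling with replacement. The non-linear guarantees use the cap in (2). Table 1 is proved for Gaussian posteriors, and Theorem 4.4 describes only the scales.

The lower bounds are in expectation and use ill-conditioned targets. They apply to SGD with the plain reparameterization estimator. They do not cover coordinate-wise adaptive step sizes, nor antithetic or control variate estimators, which can remove the noise term responsible. We report no experiments.

## 6 CONCLUSION

Under data subsampling, the variance reduction of non-linear scale parameterizations lowers the order of the cost of BBVI. The saving is a factor $N$ over the linear parameterization with a constant step size, and a factor $\log N$ over its best schedule. On the time scale of passes over the data, the learned precisions follow an explicitly solvable diffusion.

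## A EXTERNAL RESULTS

**Theorem A.1** (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1, in discrete time). *Let the drift $\beta$ and the diffusion matrix $\Sigma$ be continuous on $\mathbb R^d$, with a well-posed martingale problem. For each $N$, let $(X_t)$ be an adapted sequence whose increments $\Delta_t=X_{t+1}-X_t$ have finite conditional second moments, and let $X_0\to0$. For $r,\bar u>0$, let $\tau$ be the smaller of $\lceil\bar uN\rceil$ and the first $t$ with $\|X_t\|\ge r$. Suppose that for all $r$ and $\bar u$, as $N\to\infty$:*

*(1) $\mathbb E\sum_{t<\tau}\|\Delta_t\|^4\to0$;*

*(2) $\max_{n\le\tau}\|\sum_{t<n}(\mathbb E_t\Delta_t-\beta(X_t)/N)\|\to0$ in probability;*

*(3) $\max_{n\le\tau}\|\sum_{t<n}(\mathrm{Cov}_t\Delta_t-\Sigma(X_t)/N)\|\to0$ in probability.*

*Then $(X_{\lfloor Nu\rfloor})_{u\ge0}$ converges in distribution to the diffusion started at $0$.*

Condition (1) implies the three jump conditions of the original statement by Jensen's inequality.

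**Theorem A.2** (Yamada and Watanabe, 1971; Cox et al., 1985). *For $k,m,\varsigma>0$, the equation $dX=k(m-X)\,du+\varsigma\sqrt{|X|}\,d\mathcal W$ has a pathwise unique strong solution from every starting point. If $X(0)=0$, then $X\ge0$, and $X(u)$ is gamma distributed with shape $2km/\varsigma^2$ and scale $\varsigma^2(1-e^{-ku})/(2k)$.*

## B PROOFS

### B.1 Proof of Theorem 4.1

In B.1 and B.3, $C$ denotes constants depending only on $d$ and $\rho$. Let $\theta_t=\mu_t-z^*$ and $W_t=1+\|\theta_t\|^2+\|\epsilon_t\|^2$. Since $z^*$ is the mode, $\sum_n\xi_n=0$.

**Lemma B.1.** *Let Assumption 3.1 hold. Run (1) with deterministic $\eta_t\le1/(5\rho^2)$ and any adapted scales $\sigma_t\in(0,1]^d$. Then, for all $t$,*

$$\mathbb E\,e^{W_t/8}\le C\qquad\text{and}\qquad G_tG_t^T\preceq CW_tA.$$

*Proof.* We show by induction that

$$\mathbb E\,e^{\langle\lambda,\theta_t\rangle}\le e^{\rho/4+\|\lambda\|^2}\quad\text{for all }\lambda\in\mathbb R^d.\tag{7}$$

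The case $t=0$ follows from $\|\theta_0\|^2\le\rho$. Write $\eta=\eta_t$, $n=n_t$, $q_n=\lambda^TH_n\lambda$ and $q=\lambda^TA\lambda$. We have

$$\theta_{t+1}=(I-\eta H_n)\theta_t-\eta\xi_n-\eta H_n(\sigma_t\epsilon_t).$$

Fix $n$. Integrating over $\epsilon_t$ contributes a factor of at most $e^{\eta^2\rho q_n/2}$. Now apply (7) to the vector $(I-\eta H_n)\lambda$, whose squared norm is at most $\|\lambda\|^2-2\eta q_n+\eta^2\rho q_n$. Since $\eta\rho\le1/5$, it remains to show $\mathbb E_ne^Y\le1$ for

$$Y=-\eta q_n-\eta\langle\lambda,\xi_n\rangle.$$

From $\langle\lambda,\xi_n\rangle^2\le\rho q_n$ we get $Y\le-\eta q_n/2+\eta\rho/2\le1$. We also have $0\le q_n\le\rho q$ and $\mathbb E_nq_n=q$.

Suppose $\eta\rho q\le1/4$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives

$$\mathbb E_ne^Y\le1-\eta q+2\eta^2\rho q^2+2\eta^2\rho q\le1.$$

Suppose instead $\eta\rho q>1/4$. Let $w=q_n/(\rho q)\in[0,1]$, which has mean $1/\rho$. Then $e^{-\eta q_n/2}\le e^{-w/8}\le1-w/9$, so

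$$\mathbb E_ne^Y\le e^{\eta\rho/2}\big(1-1/(9\rho)\big)\le1.$$

This proves (7). Integrating (7) over $\lambda\sim\mathcal N(0,I/4)$ gives $\mathbb Ee^{\|\theta_t\|^2/8}\le C$. The first claim follows because $\epsilon_t$ is independent of $\theta_t$. For the second, Cauchy–Schwarz gives

$$\langle\lambda,G_t\rangle^2\le2q_n\|\theta_t+\sigma_t\epsilon_t\|_{H_n}^2+2\rho q_n\le CW_tq.\qquad\square$$

*Proof of Theorem 4.1.* We bound the two parts of (5) separately.

**A drift inequality for the scale.** Fix a coordinate $i$ and drop its index. Let $a=A_{ii}$, $s(\omega)=\sqrt{Na}\,\psi(\omega)$ and $\omega^*=\psi^{-1}(\sigma^*)$. Define $U_+$ and $U_-$ by $U_\pm(\omega^*)=0$ and

$$U_+'=\max(1-s^{-2},0),\qquad U_-'=\min(1-s^{-2},0).$$

Both are convex and nonnegative, and $U_\pm''\le2s^{-2}$ almost everywhere. Let $J=(s-1/s)^2$, $J_+=J1_{s\ge1}$ and $J_-=J1_{s<1}$.

We have $d\log s=b\,d\omega$, with $b\ge1/2$ below the cap. Hence, below the cap, $U_\pm\le2\log s+s^{-2}-1$. This quantity is at most $J$. For $s\ge1$ it is also at most $2\log s\le\sqrt J$. Therefore

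$$U_\pm\le J_\pm,\qquad U_+^2\le J_+.\tag{8}$$

Let $\tilde\omega=\omega_t+b\gamma$ and $D=-b\eta\sigma_t\epsilon_tG_t$, where $b=b(\omega_t)$. Since $\mathbb E_t[\epsilon_tG_t]=a\sigma_t$, we have $\mathbb E_tD=-b\gamma s_t^2$. The cap cannot increase $U_\pm$, because $\sigma^*\le1$.

Convexity gives $U_\pm(\tilde\omega)\le U_\pm(\omega_t)+b\gamma U_\pm'(\tilde\omega)$. Between $\tilde\omega$ and $\tilde\omega+D$ we have $s^{-2}\le s_t^{-2}e^{2|D|}$. Taylor's theorem at $\tilde\omega$ thus yields

$$\mathbb E_tU_\pm(\omega_{t+1})\le U_\pm(\omega_t)+b\gamma(1-s_t^2)U_\pm'(\tilde\omega)+\mathbb E_t\big[s_t^{-2}D^2e^{2|D|}\big].$$

We claim that $(1-s_t^2)U_\pm'(\tilde\omega)\le-J_\pm(s_t)/2+2\gamma$ for $\gamma\le1/4$.

- If $s_t\ge1$, this follows from $U_+'(\tilde\omega)\ge1-s_t^{-2}$ and $U_-'(\tilde\omega)=0$.
- If $s_t<1$, then $U_+'(\tilde\omega)\le2\gamma$ and $U_-'(\tilde\omega)\le1-s_t^{-2}+2\gamma s_t^{-2}$. The claim follows using $s_t^{-2}-1\le J(s_t)+1$.

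For the remainder term, Lemma B.1 gives $G_t^2\le CaW_t$. Hence $|D|\le C\eta W_t$ and

$$s_t^{-2}D^2\le\frac{\eta^2\sigma_t^2\epsilon_t^2G_t^2}{Na\sigma_t^2}\le C\gamma\eta W_t^2.$$

For small $\eta_0$, Lemma B.1 bounds the expected remainder by $C\gamma\eta$. As $\gamma\le\eta$, we obtain

$$\mathbb EU_\pm(\omega_{t+1})\le\mathbb EU_\pm(\omega_t)-\frac\gamma4\mathbb EJ_\pm(s_t)+C\gamma\eta.\tag{9}$$

**Forgetting the initial scale.** Since $U_-(\omega_0)=0$, (8) and (9) give $\mathbb EU_-(\omega_t)\le C\eta$ for all $t$.

Let $y_t=\mathbb EU_+(\omega_t)$, and shrink $\eta_0$ so that $C\eta\le1/8$ in (9). By (8) and Jensen's inequality,

$$y_{t+1}\le y_t-\gamma y_t^2/4+\gamma/8.$$

While $y_t\ge1$, the quantity $1/y_t$ grows by at least $\gamma/8$ per step. So $y_t$ falls below $1$ by time $\lceil8/\gamma\rceil$, whatever $y_0$ is, and it stays at most $2$ afterwards. From that time on, (9) and $U_+\le J_+$ give $y_t\le C(e^{-\gamma t/4}+\eta)$.

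Summing (9) over both signs and over $T\le t<2T$, and using $\gamma T\ge8$, we get

$$\frac1T\sum_{t=T}^{2T-1}\mathbb EJ(s_t)\le C(e^{-\gamma T/4}+\eta).$$

The function $s^2-1-2\log s$ is convex and at most $J(s)$. This bounds the scale part of (5) at $\bar\sigma$.

**The location.** We have $\theta_{t+1}=(I-\eta A)\theta_t-\eta\chi_t$, where $\chi_t=G_t-A\theta_t$ is a martingale difference. By Lemma B.1, $\mathbb E\chi_t\chi_t^T\preceq CA$.

Project onto a unit eigenvector of $A$ with eigenvalue $\lambda\in[1/N,\rho]$. The projection of $\bar\mu-z^*$ is a deterministic term of size at most $\sqrt\rho\,e^{-\eta\lambda T}$, plus a combination of the projections of $\chi_0,\dots,\chi_{2T-1}$ with coefficients of size at most $1/(\lambda T)$. Its expected contribution to (5) is at most

$$\rho N\lambda\,e^{-2\gamma TN\lambda}+CN/T\le\rho e^{-2\gamma T}+C\eta,$$

where we used $N\lambda\ge1$ and $\gamma T\ge8$. Summing over coordinates and eigenvectors completes the proof. □

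### B.2 Proof of Theorem 4.2

Let $R$ be a large absolute constant, fixed in Lemma B.2. Let $y_n=(-1)^n$ and $z^*=(1,0,0)$. The problems are

$$\ell_n(z)=\sum_{i=1}^3\Big[\frac{a_i}2(z_i-z_i^*)^2+\sqrt{a_i}\,y_n(z_i-z_i^*)\Big]+\text{const},\qquad(a_1,a_2,a_3)=\Big(1,\,2^{-k},\,\frac{16R^4}N\Big),$$

one for each integer $k\ge0$ with $2^{-k}\ge a_3$. They arise from the Gaussian loss $\ell(z;x)=\frac12\sum_i(a_i-1/N)(z_i-x_i)^2$ by choosing the data to match the linear terms. Assumption 3.1 holds with $\rho=3$. Since $M=N$, all step sizes satisfy $\eta_t\le1$.

The coordinates evolve separately. Fix one, with curvature $a$, and let $\eta_t$ be the scale step size. Set

$$s_t=\sqrt{Na}\,\sigma_t,\qquad m_t=\sqrt{Na}\,(\mu_t-z^*),\qquad\alpha_t=\eta_ta,\qquad\nu_t=\alpha_t\sqrt{N/B_t}.$$

**Lemma B.2.** *If $R$ is large enough and a linear method has $\mathbb Es_t<2$, then there is an interval $I\subset[0,t)$ with $\sum_{u\in I}\nu_u^2\le2R^2$ and $\sum_{u\in I}\alpha_u>1/6$.*

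*Proof.* Let $\bar\epsilon_u$, $\bar y_u$ and $e_u$ be the batch averages of $\epsilon$, $y$ and $\epsilon^2$ at step $u$. Let $g_u$ be $\sqrt{B_u}$ times the batch average of $-\epsilon y$. The $g_u$ are independent standard normals. Let $S=\sqrt{Na}$ if the cap is used, and $S=\infty$ otherwise. Then $S\ge s_0\ge4R^2$. Both updates in (4) satisfy $0\le s_{u+1}\le S$ and

$$s_{u+1}\ge\min(S,s_u+D_u),\qquad D_u=-\alpha_ue_us_u-\alpha_u\bar\epsilon_um_u+\nu_ug_u.$$

Reversing the signs of all pairs $(\epsilon,y)$ drawn at step $u$ preserves the joint law of the draws. It reverses $\bar\epsilon_u$, and it fixes $s_u$, $m_u$, $e_u$ and the entire sequence $g$. We call this *the symmetry*.

**A one-step inequality.** Let $\varphi(s)=s-s^2/(2S)$ for $s\le S$, and $\varphi(s)=S/2$ for $s>S$. Terms divided by $S$ are read as zero when $S=\infty$. The function $\varphi$ is nondecreasing, its derivative is $1/S$-Lipschitz, and $s/2\le\varphi(s)\le s$ on $[0,S]$. Hence

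$$\varphi(s_{u+1})\ge\varphi(s_u)+\Big(1-\frac{s_u}S\Big)(\nu_ug_u-\alpha_u\bar\epsilon_um_u)-r_u,\qquad r_u=\alpha_ue_us_u+\frac{D_u^2}{2S}\ge0.\tag{10}$$

Suppose the cap is used. The location obeys $m_{u+1}=(1-\alpha_u')m_u-\alpha_u'(s_u\bar\epsilon_u+\sqrt N\bar y_u)$ for some $\alpha_u'\in[0,1]$. Since $m_0^2\le N$ and $s_u^2\le N$, induction gives $\mathbb Em_u^2\le2N$. The three terms of $D_u$ are orthogonal, so $\mathbb ED_u^2\le3\alpha_u^2S\,\mathbb Es_u+3\nu_u^2$.

Write $p_u=\mathbb E\varphi(s_u)$. With or without the cap, whenever $\alpha_u\le1/6$ we conclude that

$$\mathbb Er_u\le3\alpha_up_u+2\nu_u^2/S,\qquad p_{u+1}\ge(1-3\alpha_u)p_u-2\nu_u^2/S.\tag{11}$$

**Looking back from time $t$.** Suppose the lemma fails. Let $t_0\in[0,t]$ be the smallest index with $\sum_{t_0\le u<t}\nu_u^2\le2R^2$, and let $I=[t_0,t)$. Then $\sum_I\alpha_u\le1/6$. For $t_0\le u\le t$, iterating (11) gives $2>p_t\ge p_u/2-1$. Thus

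$$p_u<6\quad\text{for }t_0\le u\le t.\tag{12}$$

Since $p_0\ge2R^2>6$, we have $t_0\ge1$. By minimality of $t_0$, one of the following two cases occurs.

*Case 1: $\nu_u\ge R$ for $u=t_0-1$.* The values $-\epsilon y$ in the batch form a standard normal vector in $\mathbb R^{B_u}$. Therefore $e_u$ and $g_u/\sqrt{e_u}$ are independent. The events $\{1/4\le e_u\le1\}$ and $\{g_u/\sqrt{e_u}\ge1/2\}$ have positive probability for every batch size, and their probabilities have positive limits as the batch size grows. So both occur with probability at least an absolute constant $c_0>0$.

By the symmetry, they occur together with $\bar\epsilon_um_u\le0$ with probability at least $c_0/2$. On that event $s_u+D_u\ge R/4$, because $\alpha_ue_u\le1$. Hence $p_{t_0}\ge c_0R/16$. This contradicts (12) for large $R$.

*Case 2: $\sum_I\nu_u^2\ge R^2$.* Let $Z=\sum_I\nu_ug_u$. Sum (10) over $I$, multiply by $1_{Z>0}$ and take expectations. The terms containing $\bar\epsilon_um_u$ outside $r_u$ vanish by the symmetry, so

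$$p_t\ge\mathbb E\max(Z,0)-\mathbb E\Big|\sum_I\frac{s_u}S\nu_ug_u\Big|-\sum_I\mathbb Er_u.$$

The first term is at least $R/\sqrt{2\pi}$. By (12), $\mathbb Es_u\le12$, so the martingale in the second term has second moment at most $24R^2/S\le6$. By (11) and (12), the last sum is at most $4$. Thus $p_t\ge R/\sqrt{2\pi}-\sqrt6-4$. This contradicts $p_t<2$ for large $R$. □

*Proof of Theorem 4.2.* Let the run have $T$ iterations. If $\mathbb E\,\mathrm{err}<1$, then in each coordinate the output satisfies $\mathbb E\bar s<2$. Hence $\mathbb Es_t<2$ for some $t\le T$, and Lemma B.2 provides an interval $I$.

On $I$ we have $\sum\alpha_u^2/B_u\le2R^2/N$. The steps with $\alpha_u>24R^2B_u/N$ therefore contribute at most $1/12$ to $\sum_I\alpha_u$. So every curvature $a$ of the problem satisfies

$$\sum_{u<T}\eta_ua\cdot1\{\eta_ua\le24R^2B_u/N\}\ge\frac1{12}.\tag{13}$$

(1) Let $\eta_u=\eta$ and $B_u=B$. With $a=1$, (13) forces $\eta\le24R^2B/N$. With $a=a_3$, it forces $T\eta\ge N/(192R^4)$. Together these give $BT\ge cN^2$.

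(2) Sum (13) over all admissible $a=2^{-k}$, of which there are at least $\log_2(N/(16R^4))$. For fixed $u$, the nonzero terms form a geometric series with sum at most $48R^2B_u/N$. Hence

$$\frac{48R^2}N\sum_{u<T}B_u\ge\frac1{12}\log_2\frac N{16R^4}.$$

(3) Now let $\eta_u$ be the location step size. In the first coordinate, $\theta_u=\mu_u-1$ satisfies $\theta_{u+1}=(1-\eta_u)\theta_u+\eta_u\chi_u$. Here $\chi_u=-\bar y_u-\sigma_u\bar\epsilon_u$ is a martingale difference with variance at least $1/B_u$. The output error is thus $\bar\theta=w\theta_0+\sum_uw_u\chi_u$, with deterministic weights satisfying $w+\sum_uw_u=1$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{err}\ge N\Big(w^2+\sum_u\frac{w_u^2}{B_u}\Big)\ge\frac N{1+\sum_uB_u}.\qquad\square$$

### B.3 Proof of Proposition 4.3

Let $\eta_t\le\bar\eta:=1/(5\rho^2)$, so that Lemma B.1 applies. Fix a coordinate and let $a=A_{ii}$. The capped proximal map is $1$-Lipschitz. It sends $\sigma^*-\eta_ta\sigma^*$ to $\sigma^*$, because $\eta_ta\sigma^*=\gamma_t/\sigma^*$. Using $\mathbb E_t[\epsilon_tG_t]=a\sigma_t$ and $\mathbb E[\epsilon_t^2G_t^2]\le Ca$, we get

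$$\mathbb E(\sigma_{t+1}-\sigma^*)^2\le(1-\eta_ta)^2\,\mathbb E(\sigma_t-\sigma^*)^2+C\eta_t^2a.$$

The projection of $\theta_t$ on an eigenvector of $A$ obeys the same recursion, with the eigenvalue in place of $a$. Hence $\mathbb E\,\mathrm{err}(\mu_t,\sigma_t)$ is a sum of $2d$ terms, each of which satisfies

$$E_{t+1}\le(1-\eta_t\lambda)E_t+CN(\eta_t\lambda)^2,\qquad E_0\le\rho N\lambda,$$

for some $\lambda\in[1/N,\rho]$. So $T$ steps at a constant $\eta$ take a value $E$ to at most $e^{-\eta\lambda T}E+CN\eta\lambda$.

(1) Take $\delta'\le\bar\eta$, $\eta=\delta'/N$ and $T=\lceil N^2\log(1/\delta')/\delta'\rceil$. Then $E_T\le\rho N\lambda(\delta')^{N\lambda}+C\delta'\le C\delta'$, since $N\lambda\ge1$. Choose $\delta'$ proportional to $\delta$.

(2) Use $\eta=\bar\eta2^{-k}$ for $T_0$ steps each, for $k=0,\dots,k^*=\lceil\log_2T_0\rceil$. Let $\beta_k=\bar\eta2^{-k}\lambda T_0$, so that $\beta_{k^*}\le1$. The final value is at most

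$$\rho N\lambda e^{-\beta_0}+\frac{CN}{T_0}\Big(\sum_{k<k^*}\beta_ke^{-\beta_k/2}+\beta_{k^*}\Big)\le\frac{CN}{T_0},$$

because the sum over a dyadic sequence is bounded by an absolute constant. Choose $T_0$ proportional to $N/\delta$. □

### B.4 Proof of Theorem 4.4

Here $N$ is large, $\bar u>0$ is fixed and $T=\lceil\bar uN\rceil$. Constants $C$ may depend on $\ell$, $P$, $\eta$ and $\bar u$, but not on $N$ or $t$. Constants $C_0$ depend only on $\ell$ and $P$. Let

$$\zeta_t=\eta\epsilon_tG_t,\qquad Q_t=\sigma_t^{-2},\qquad\Gamma_t=\exp\big((1+\|\mu_t\|^2+\|\epsilon_t\|^2)/32\big),$$

$$\hat a_{t,i}=\mathbb E_t\,\partial_{ii}\ell_{n_t}(\mu_t+\sigma_t\epsilon_t),\qquad\hat v_{t,ij}=\mathbb E_t[\epsilon_{t,i}\epsilon_{t,j}G_{t,i}G_{t,j}].$$

Gaussian integration by parts gives $\mathbb E_t\zeta_{t,i}=\eta\sigma_{t,i}\hat a_{t,i}$, and $0\le\hat a_{t,i}\le\rho+1$. By compactness, $f_N=\int\ell\,dP_N$ and its first two derivatives converge to those of $f$ uniformly on bounded sets.

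**Lemma B.3.** *For small $\eta_0$, we have $\mathbb E\Gamma_t^8\le C$ and $(1+\|\zeta_t\|^3)e^{2\|\zeta_t\|}\le C\Gamma_t$.*

*Proof.* The second claim follows from $\|\zeta_t\|\le C_0\eta(1+\|\mu_t\|^2+\|\epsilon_t\|^2)$. For the first, it suffices to bound $\mathbb Ee^{\|\mu_t\|^2}$.

Let $z=\mu_t+\sigma_t\epsilon_t$ and $n=n_t$. The function $\ell_n$ is convex, nonnegative and $(\rho+1)$-smooth. Hence $\|G_t\|^2\le2(\rho+1)\ell_n(z)$, and

$$\langle\mu_t,G_t\rangle\ge\ell_n(z)-\ell_n(0)-\|\epsilon_t\|\|G_t\|\ge\tfrac34\ell_n(z)-C_0(1+\|\epsilon_t\|^2).$$

For $\eta\le1/(4\rho+4)$, this gives

$$\|\mu_{t+1}\|^2\le\|\mu_t\|^2-\eta\ell_n(z)+C_0\eta(1+\|\epsilon_t\|^2).\tag{14}$$

The function $f$ is strictly convex and has a minimizer, so it is coercive. Choose $r_0$ such that $f_N(w)\ge f_N(0)+1$ for all $\|w\|=r_0$ and all large $N$. The variable $\ell(w;x)-\ell(0;x)$ is uniformly bounded and has $P_N$-mean at least $1$. It is therefore at least $1/2$ with probability at least some $p>0$, which does not depend on $w$, $N$ or $\eta$. By convexity, whenever $\|z\|\ge r_0$, at least a fraction $p$ of the indices satisfy $\ell_n(z)\ge\|z\|/(2r_0)$.

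Choose $\eta_0$ so that $(1-p)\,\mathbb Ee^{C_0\eta_0(1+\|\epsilon\|^2)}\le1-p/2$. Since $\|z\|\ge\|\mu_t\|-\|\epsilon_t\|$, (14) and dominated convergence give $\mathbb E_te^{\|\mu_{t+1}\|^2}\le(1-p/4)e^{\|\mu_t\|^2}$ for $\mu_t$ outside a ball that does not depend on $N$ or $\sigma_t$. Inside the ball, (14) bounds the left side by a constant. Iterating proves the claim. □

**Lemma B.4.** *In each coordinate, with $b_t=b(\omega_t)$,*

$$Q_{t+1}-Q_t=2b_t^2\zeta_t\sqrt{Q_t}-2\gamma Q_t+2\zeta_t^2+O\big((\sigma_t+\gamma\sqrt{Q_t}+\gamma^2Q_t)\Gamma_t\big).\tag{15}$$

*Moreover, $\frac1N\sum_{t<T}\mathbb E\sigma_t^2\to0$.*

*Proof.* Let $\Phi=\psi^{-2}$. By (3),

$$\Phi'=-2b\Phi,\qquad\Phi''=(4b^2-2b')\Phi,\qquad|\Phi'''|\le C\Phi,\qquad\Phi(\omega+h)\le\Phi(\omega)e^{2|h|}.$$

With $h=b_t(\gamma-\sigma_t\zeta_t)$, Taylor's theorem gives

$$\Phi(\omega_t+h)-Q_t=-2b_tQ_th+(2b_t^2-b'(\omega_t))Q_th^2+O(Q_t|h|^3e^{2|h|}).$$

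By (3), Lemma B.3 and $Q_t\sigma_t^2=1$, this has the form of the right side of (15). The cap changes $Q_{t+1}$ by at most $1$, and it acts only if $\sigma_te^{|h|}\ge1$. Its contribution is therefore $O(\sigma_t\Gamma_t)$. This proves (15).

Since $\Phi$ is decreasing, we also have

$$Q_{t+1}\le1+\Phi(\omega_t-b_t\sigma_t\zeta_t)\le Q_t+2b_t^2\zeta_t\sqrt{Q_t}+C\Gamma_t.$$

Taking expectations gives $\mathbb EQ_T\le1+CT$. Next, (2) and (3) give

$$\mathbb E_t\omega_{t+1}\le\omega_t+\gamma-\frac\eta2\sigma_t^2\hat a_t,\qquad\omega_0-\omega_T\le\log Q_T.$$

Summing and applying Jensen's inequality,

$$\frac\eta2\sum_{t<T}\mathbb E[\sigma_t^2\hat a_t]\le\gamma T+\log(1+CT)=O(\log N).$$

For fixed $L$, on the event $\|\mu_t\|\le L$ the quantity $\hat a_t$ is bounded below by a positive constant for all large $N$, because $\nabla^2f\succ0$. Hence

$$\limsup_N\frac1N\sum_{t<T}\mathbb E\sigma_t^2\le\bar u\,\sup_{t,N}\mathbb P(\|\mu_t\|>L).$$

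By Lemma B.3, the right side tends to zero as $L\to\infty$. □

**Lemma B.5.** *The population SGD chain has a unique invariant law $\Pi_\eta$ with finite second moment. If $g_t$ is $\hat a_{t,i}-a_i$ or $\hat v_{t,ij}-v_i1_{i=j}$, then*

$$\lim_{m\to\infty}\limsup_{N\to\infty}\frac1N\sum_{t<T}\mathbb E\Big|\frac1m\sum_{k<m}g_{t+k}\Big|=0.$$

*Proof.* Choose $t$ uniformly from $\{0,\dots,T-1\}$, independently of the run. By Lemma B.3, the sequences $(\mu_{t+k},\sigma_{t+k},x_{n_{t+k}},\epsilon_{t+k})_{k\ge0}$ are tight.

Consider any subsequential limit. Its scales vanish by Lemma B.4. Its data are i.i.d. from $P$ and independent of the initial location. By continuity, its locations follow the population SGD recursion. The laws of $\mu_t$ and $\mu_{t+1}$ differ by at most $1/T$ in total variation, so the limit is stationary. It has a finite second moment by Lemma B.3. This proves existence.

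For uniqueness, update two points $\mu,\mu'$ with the same $x\sim P$. For $\eta\le1/\rho$, co-coercivity of $\nabla\ell$ bounds their new expected squared distance by

$$\|\mu-\mu'\|^2-\eta\langle\nabla f(\mu)-\nabla f(\mu'),\mu-\mu'\rangle.$$

This is a strict decrease when $\mu\ne\mu'$. Applied to an optimal Wasserstein-2 coupling of two invariant laws, it shows that they coincide. The law $\Pi_\eta$ is then also ergodic, since both components of any nontrivial decomposition into invariant laws would have finite second moments.

Finally, $g_t=g^N(\mu_t,\sigma_t)$ for a function with $|g^N(\mu,\sigma)|\le C(1+\|\mu\|^2)$. Whenever $(\mu^N,\sigma^N)\to(\mu,0)$, we have $g^N(\mu^N,\sigma^N)\to g(\mu)$, where

$$g(\mu)=\partial_{ii}f(\mu)-a_i\qquad\text{or}\qquad g(\mu)=1_{i=j}\Big(\int(\partial_i\ell(\mu;x))^2dP(x)-v_i\Big).$$

In both cases $\int g\,d\Pi_\eta=0$. By uniform integrability, the inner limit in the lemma equals $\bar u\,\mathbb E|\frac1m\sum_{k<m}g(\mu_k)|$ for the stationary population chain. The ergodic theorem completes the proof. □

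*Proof of Theorem 4.4.* We apply Theorem A.1 to $X_t=Q_t/N$, with

$$\beta_i(x)=2\eta(a_i+\eta v_i-x_i),\qquad\Sigma(x)=\mathrm{diag}(4\eta^2v_i|x_i|).$$

The martingale problem is well posed by Theorem A.2; a coordinate with $v_i=0$ solves a linear ordinary differential equation. Also $X_0=1/N\to0$. From now on, constants may depend on $r$.

For $t<\tau$, (15) and (3) give

$$\Delta_t=2N^{-1/2}\sqrt{X_t}\,\zeta_t+O(\Gamma_t/N).$$

Hence $\mathbb E\sum_{t<\tau}\|\Delta_t\|^4=O(1/N)$, which is condition (1). The same expansions give

$$N\,\mathbb E_t\Delta_{t,i}=2\eta\hat a_{t,i}+2\eta^2\hat v_{t,ii}-2\eta X_{t,i}+O\big((\sigma_{t,i}+N^{-1/2})\,\mathbb E_t\Gamma_t\big),$$

$$N\,\mathrm{Cov}_t(\Delta_{t,i},\Delta_{t,j})=4\eta^2\sqrt{X_{t,i}X_{t,j}}\,\hat v_{t,ij}+O\big(N^{-1/2}\,\mathbb E_t\Gamma_t^2\big).$$

Summed over $t<\tau$ and divided by $N$, the error terms tend to zero in $L^1$. This follows from Cauchy–Schwarz and Lemmas B.3 and B.4. Conditions (2) and (3) therefore reduce to

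$$\frac1N\,\mathbb E\max_{n\le\tau}\Big|\sum_{t<n}w_tg_t\Big|\to0,\tag{16}$$

where $g_t$ is as in Lemma B.5 and $w_t$ is $1$ or $\sqrt{X_{t,i}X_{t,j}}$.

The weights $w_t$ are bounded for $t<\tau$, and the $g_t$ are bounded in $L^2$. Fix $m$, and replace the sum in (16) by $\sum_{t<n-m}\frac1m\sum_{k<m}w_{t+k}g_{t+k}$. The error is at most $Cm\max_{t<T}|g_t|$, whose expectation is $O(m\sqrt N)$.

Next replace $w_{t+k}$ by $w_t$. On the event $\{t+k<\tau\}$ we have $|w_{t+k}-w_t|\le C\|X_{t+k}-X_t\|^{1/2}$, and on this event the bound has $L^2$ norm $O(m^{1/2}N^{-1/4})$. So this replacement also changes the expected maximum by $o(N)$.

What remains is at most $C\sum_{t<T}|\frac1m\sum_{k<m}g_{t+k}|$. Letting $N\to\infty$ and then $m\to\infty$, Lemma B.5 gives (16).

Theorem A.1 now yields convergence to (6). The gamma law follows from Theorem A.2 with $k=2\eta$, $m=a_i+\eta v_i$ and $\varsigma^2=4\eta^2v_i$. □
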